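\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage{babel,amsmath,amssymb,amsthm,enumitem}
\usepackage[sort]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[margin=1.25in]{geometry}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{assumptions}{Assumptions}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\I}{I}
\newcommand{\s}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sw}{\mathcal{S}_w}

\title{Existence and non-existence of survival strategies\\in a
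self-financing market with long-lived assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time market with exogenously priced assets, short-lived
assets, and perpetual dividend-paying stocks. The last two have endogenous
prices and cannot be sold short. Nothing is consumed, no shares are issued,
and agents choose investment proportions before seeing the prices. We find a
necessary and sufficient condition for the existence of a survival strategy,
i.e.\ one whose share of market wealth stays bounded away from zero against
all opponents. Almost surely, the dividends must either have a finite sum
when discounted by a log-optimal benchmark, or remain comparable with the
capital accumulated under any reinvestment policy. If this holds, an explicit
strategy survives. The condition fails already for a constant dividend and a
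bank account with zero interest. A survival strategy that does not react to
the opponents must keep a non-vanishing weight in every stock, even in one
that pays nothing.
\end{abstract}

\section{Introduction}

This paper asks when an investor can be sure of keeping a non-vanishing share
of the wealth of a market in which common stock is traded at endogenous
prices. A strategy that gives this guarantee, whatever the competitors do, is
called \emph{survival}. Such strategies are the counterpart of the growth
optimal portfolios of \citet{Kelly56}, \citet{Breiman61} and
\citet{AlgoetCover88}. \citet{Zhitlukhin21} proved that they always exist in
a market of exogenously priced assets and short-lived endogenously priced
assets, and left open the inclusion of long-lived assets such as common
stock. We show that with common stock a survival strategy may fail to exist,
and we determine exactly when it does exist.

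We add to that model finitely many stocks, which are in fixed supply, never
expire, and pay arbitrary non-negative adapted dividends. The market remains
self-financing: there is no consumption, and dividends are reinvested. Agents
choose their investment proportions simultaneously, after which prices clear
the market. The exogenous assets are subject to cone constraints that may be
random but do not depend on the agents' actions. The only constraints on the
endogenously priced assets are that they cannot be sold short or bought with
borrowed money.

Our first main result is an existence criterion. Let $|D_t|$ be the total
dividend, and let $\hat W_t$ be the wealth of the market without stocks when
all its agents use the strategy of \citet{Zhitlukhin21}. A survival strategy
exists if and only if, for every policy of reinvesting the payoffs and
dividends, almost surely either $\sum_t |D_t|/\hat W_t<\infty$ or the current
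dividend eventually stays above a positive fraction of the accumulated
capital. When this is so, one explicit strategy survives, and it needs no
forecast of the dividends. Otherwise, for any given strategy we construct an
opponent who, with positive probability, makes its market share arbitrarily
small. For instance, take a stock with a lognormal random walk of dividends
and a bank account. Then survival is possible exactly when the dividends have
a smaller logarithmic growth rate than the account.

The obstruction is a dilemma about liquidity. Suppose an agent keeps a
sizeable part of wealth outside the stocks. Then an opponent can repeatedly
buy the agent's shares, paying with cash whose importance is later diluted by
the dividends. Suppose instead that the agent keeps little outside the stocks.
Then the opponent can cheaply take that cash away and let the stock prices
collapse. Small dividends remove the first danger, and persistently large
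dividends remove the second.

Our second main result concerns \emph{basic} strategies, those which do not
react to the actions of the other agents. The weights of a basic survival
strategy must converge, and the limit is positive for every stock. The
relative stock weights are not otherwise determined by the dividends. Thus
selection in this market does not lead to fundamental values, and a basic
survival strategy supports a bubble even on a worthless stock. Finally, we
show that an agent can always prevent the market share from converging to
zero. So the impossibility concerns a uniform lower bound on the share.

The closest results on long-lived assets are those of \citet{Evstigneev06},
\citet{Amir11} and \citet{Evstigneev20}; see \citet{Zhitlukhin22} for a
mean-field model in continuous time. In these papers a prescribed fraction of
wealth is consumed and there are no exogenous assets in which dividends could
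be stored. They single out the rule that invests in proportion to expected
discounted relative dividends. \citet{Amir11} prove that this rule survives
and is asymptotically unique among basic survival strategies. For short-lived
assets, existence and asymptotic uniqueness were proved by \citet{Amir13},
and with a bank account by \citet{Drokin20}. We are not aware of earlier
non-existence results for these market games.

We take two ingredients from this literature: the one-period log-optimal
equilibrium of \citet{Zhitlukhin21}, and the use of a weighted sum of
logarithms of share holdings as a Lyapunov function, which we learned from
\citet{Amir11}. The treatment of summable perturbations of a supermartingale
follows \citet{Robbins71}. Comparisons of growth rates with interest rates
also govern rational bubbles in general equilibrium, see \citet{Tirole85} and
\citet{Hirano25}. There, however, the agents maximize utility, whereas here
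they may behave arbitrarily.

Section~\ref{sec-model} sets up the market. The theorems are formulated in
Section~\ref{sec-results} and proved in Section~\ref{sec-proofs}.

\section{The model}
\label{sec-model}

\subsection{Notation}
We write $\s xy$ for the scalar product, $|x|=\sum_n|x^n|$, and
$e=(1,\ldots,1)$. Inequalities between vectors and logarithms of vectors are
coordinatewise. All random variables are defined on a complete probability
space with a filtration $(\F_t)_{t\ge0}$, where $\F_0$ contains the null sets.
Conditional probability and expectation given $\F_t$ are denoted by $\P_t$
and $\E_t$. Relations between random variables hold almost surely.

\subsection{Investors and assets}
There are $M\ge2$ agents and three kinds of assets, described by adapted
sequences $X_t,Y_t,D_t$, $t\ge1$.
\begin{itemize}[leftmargin=*,itemsep=0em,topsep=0.25em]
\item $N_1$ \emph{exogenous assets} have gross returns
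$X_t\in(0,\infty)^{N_1}$.
\item $N_2$ \emph{short-lived assets} are sold in unit supply at time $t-1$,
pay $Y_t\in\R_+^{N_2}$ at time $t$, and expire.
\item $N\ge1$ \emph{stocks} are in unit supply, pay dividends
$D_t\in\R_+^N$, and can be resold at any time.
\end{itemize}
The first two kinds form the market of \citet{Zhitlukhin21}, and we call them
\emph{liquid}. One of the numbers $N_1,N_2$ may be zero.

Agent $m$ arrives at time $t$ with cash $k_t^m\ge0$ and shares
$x_t^m\in\R_+^N$, where $\sum_mx_t^m=e$. The initial values $k_0^m>0$ and
$x_0^m>0$ are non-random and fixed throughout. The total cash is
$K_t=\sum_mk_t^m$.

An \emph{action} of the agent is a pair $(\lambda_t^m,h_t^m)$. The vector
$\lambda_t^m=(\lambda_t^{m,0},\ldots,\lambda_t^{m,N})\ge0$, with
$|\lambda_t^m|=1$, gives the proportions of wealth put in the liquid assets
(coordinate $0$) and in each stock. The vector
$h_t^m=(\alpha_t^m,\beta_t^m)$ divides the liquid part among the exogenous
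and short-lived assets. It belongs to a convex set $H_t$ specified in
Section~\ref{sec-constraints}.

The wealth $v_t^m$ and the stock prices $p_t$ solve the market clearing
system
\begin{equation}
\label{prices}
v_t^m=k_t^m+\s{x_t^m}{p_t},\qquad p_t^n=\sum_{m=1}^M\lambda_t^{m,n}v_t^m .
\end{equation}
After trading, the agent's liquid investment and shares are
\[
l_t^m=\lambda_t^{m,0}v_t^m,\qquad
x_{t+1}^{m,n}=\lambda_t^{m,n}v_t^m/p_t^n .
\]
Note that $x_{t+1}^m$ is known at time $t$ and that $\sum_ml_t^m=K_t$. Define
the aggregate liquid portfolio $\bar h_t=(\bar\alpha_t,\bar\beta_t)$ by
$K_t\bar h_t=\sum_ml_t^mh_t^m$. The prices of the short-lived assets are
$q_t=K_t\bar\beta_t$. Hence a liquid portfolio $h=(\alpha,\beta)$ has the
gross return
\[
R_{t+1}(h)=\s\alpha{X_{t+1}}+\sum_{n:\,q_t^n>0}\beta^nY_{t+1}^n/q_t^n,
\]
and the agent's cash at the next time is
\begin{equation}
\label{cash}
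k_{t+1}^m=l_t^mR_{t+1}(h_t^m)+\s{x_{t+1}^m}{D_{t+1}} .
\end{equation}

A \emph{strategy} specifies the action at each time $t$ as a jointly
measurable function of the information $\F_t$ and of all agents' actions
before $t$. It is \emph{basic} if it does not depend on these actions. A
strategy profile is \emph{feasible} if at every time system \eqref{prices}
has a unique solution and $p_t>0$.

\begin{proposition}
\label{prop-feasible}
If $\lambda_t^{m,0}>0$ and $x_t^m>0$ for some $m$, then \eqref{prices} has a
unique solution. If also $k_t^m>0$ and $\lambda_t^m>0$, then $p_t>0$.
\end{proposition}
\begin{proof}
The system reads $p=b+Qp$, where $b^n=\sum_m\lambda_t^{m,n}k_t^m$ and
$Q^{nj}=\sum_m\lambda_t^{m,n}x_t^{m,j}\ge0$. The $j$-th column of $Q$ has the
sum $\sum_m(1-\lambda_t^{m,0})x_t^{m,j}<1$. Hence
$p=\sum_{i\ge0}Q^ib\ge b$ is the only solution.
\end{proof}

\begin{remark}
\citet{Zhitlukhin21} also admits strategies that depend on the current
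actions of the others, although the survival strategy found there does not
use them. We exclude such strategies because they make survival trivial. An
agent with this information can keep the initial shares and copy the liquid
portfolio of the market.
\end{remark}

\subsection{Portfolio constraints}
\label{sec-constraints}
Let $A_t$ be an $\F_t$-measurable random closed set which is the intersection
of a convex cone in $\R^{N_1}$ with $\{\alpha:0\le\s e\alpha\le1\}$. Put
\[
H_t=\{(\alpha,\beta):\alpha\in A_t,\ \beta\in\R_+^{N_2},\
\s e\alpha+|\beta|=1\}.
\]
An adapted sequence $h_t\in H_t$ will be called a \emph{policy}. Throughout
the paper we impose the conditions of \citet{Zhitlukhin21}, in which $\P_t$
is a regular conditional distribution.

\begin{assumptions}
For all $t\ge0$:
\begin{enumerate}[label=(A.\arabic*),leftmargin=*,itemsep=0.25em,topsep=0.25em,font=\bfseries]
\item $\P_t(\s\alpha{X_{t+1}}\ge0)=1$ for every $\alpha\in A_t$;
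\item $\P_t(\s\alpha{X_{t+1}}+\s\beta{Y_{t+1}}>0)=1$ for some
$(\alpha,\beta)\in H_t$;
\item the projection of $A_t$ on the orthogonal complement of the space
$\{\alpha:\s e\alpha=0,\ \P_t(\s\alpha{X_{t+1}}=0)=1\}$ is a compact subset
of $A_t$.
\end{enumerate}
\end{assumptions}
They hold, for example, if $N_1\ge1$, no exogenous asset is redundant, and
short sales are forbidden. We make no integrability or stationarity
assumptions on $X,Y,D$.

\section{Main results}
\label{sec-results}

\subsection{The notion of optimality}
The total market wealth is $W_t=K_t+|p_t|$, and the relative wealth of agent
$m$ is $r_t^m=v_t^m/W_t$. We always take the point of view of agent 1.

\begin{definition}
A strategy of agent 1 is \emph{survival} if $\inf_{t\ge0}r_t^1>0$ a.s.\ in
every feasible profile that contains it. It is \emph{weakly survival} if
$\limsup_{t\to\infty}r_t^1>0$ a.s.\ in every such profile.
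\end{definition}

The first notion is that of \citet{Amir13} and \citet{Zhitlukhin21}. The
second goes back to \citet{Blume92}. We will often use the fact that $r_t^1$
is a weighted average of the agent's shares in the separate assets:
\begin{equation}
\label{average}
r_t^1=\frac{K_t}{W_t}\cdot\frac{k_t^1}{K_t}
+\sum_{n=1}^N\frac{p_t^n}{W_t}\,x_t^{1,n}.
\end{equation}

\subsection{Existence of a survival strategy}
The benchmark is built from the following result. It is contained in
Lemmas~1 and~2 of \citet{Zhitlukhin21} and in the explicit formula for
$\hat\beta$ in Section~3.2 there.

\begin{proposition}
\label{prop-equilibrium}
For each $t$ there is an $\F_t\otimes\mathcal B((0,\infty))$-measurable
function $\hat h_t(W)=(\hat\alpha_t(W),\hat\beta_t(W))$ with values in $H_t$
and with the following property. For any $\F_t$-measurable $W>0$, the
variable $W'=W\s{\hat\alpha_t(W)}{X_{t+1}}+|Y_{t+1}|$ is positive, and
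\begin{equation}
\label{equilibrium}
\E_t\frac{W\s\alpha{X_{t+1}}}{W'}\le\s e\alpha,\qquad
\hat\beta_t(W)=\E_t\frac{Y_{t+1}}{W'}
\end{equation}
for every $\F_t$-measurable $\alpha\in A_t$.
\end{proposition}

Define the \emph{benchmark} by
\[
\hat W_0=1,\qquad
\hat W_{t+1}=\hat W_t\s{\hat\alpha_t(\hat W_t)}{X_{t+1}}+|Y_{t+1}|.
\]
It does not depend on the agents' actions. If $N_2=0$, it is the value of the
growth optimal portfolio of the exogenous assets. For a policy
$h=(\alpha,\beta)$ put
\[
Z_0^h=1,\qquad Z_{t+1}^h=Z_t^h\s{\alpha_t}{X_{t+1}}+|Y_{t+1}|+|D_{t+1}|.
\]
This is the capital accumulated by someone who receives all payoffs and
dividends and follows $h$. With $0/0=0$, introduce the events
\[
\Gamma=\biggl\{\sum_{t=1}^\infty\frac{|D_t|}{\hat W_t}<\infty\biggr\},
\qquad
B^h=\Gamma^c\cap\biggl\{\liminf_{t\to\infty}\frac{|D_t|}{Z_t^h}=0\biggr\}.
\]
Finally, for a vector $w\in(0,\infty)^N$, let $\Sw$ be the basic strategy
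\begin{equation}
\label{strategy}
h_t=\hat h_t(\hat W_t),\qquad
\lambda_t=\frac{(\kappa_t,w^1,\ldots,w^N)}{\kappa_t+|w|},\qquad
\kappa_t=\prod_{s=1}^t\biggl(1+\frac{|D_s|}{\hat W_s}\biggr)^{-1}.
\end{equation}
It holds the stocks in fixed relative proportions and reduces the liquid
weight whenever dividends are paid.

\begin{theorem}
\label{th-criterion}
The following statements are equivalent:
\begin{enumerate}[label=(\alph*),itemsep=0em,topsep=0.25em]
\item a survival strategy exists;
\item the strategy $\Sw$ is survival for every $w\in(0,\infty)^N$;
\item $\P(B^h)=0$ for every policy $h$.
\end{enumerate}
\end{theorem}

In particular, existence depends neither on the number of agents nor on their
initial endowments. The criterion follows from the next two theorems, which
hold whether or not (c) is satisfied.

\begin{theorem}
\label{th-positive}
If agent 1 uses $\Sw$, then the profile is feasible for any strategies of the
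other agents, and $\inf_tx_t^{1,n}>0$ a.s.\ for each $n$. Moreover,
$\inf_tr_t^1>0$ a.s.\ outside $B^{\bar h}$, where $\bar h$ is the aggregate
liquid portfolio. Almost surely on $\Gamma$, the ratios $v_t^1/\hat W_t$ and
$W_t/\hat W_t$ are bounded away from zero and infinity.
\end{theorem}

\begin{theorem}
\label{th-negative}
For any strategy of agent 1 and any policy $h$, there are basic strategies of
the other agents such that the profile is feasible and
$\liminf_{t\to\infty}r_t^1=0$ a.s.\ on $B^h$.
\end{theorem}

For independent returns the criterion becomes a comparison of growth rates.

\begin{corollary}
\label{cor-iid}
Let $N_2=0$, $A_t=\{\alpha\ge0:|\alpha|\le1\}$, and $|D_t|=\xi_1\cdots\xi_t$
with $\xi_t>0$. Suppose the pairs $(X_t,\xi_t)$ are identically distributed,
each is independent of $\F_{t-1}$, their logarithms are integrable, and the
coordinates of $X_1$ are linearly independent. Then a survival strategy
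exists if and only if either
\[
\E\ln\xi_1<\max_{\alpha\ge0,\,|\alpha|=1}\E\ln\s\alpha{X_1},
\]
or there is a constant $c<1$ such that $X_1^n\le c\,\xi_1$ a.s.\ for all $n$.
\end{corollary}

For example, let the market consist of a bank account with a constant
interest rate and a stock paying the dividend 1 in every period. Then a
survival strategy exists if and only if the interest rate is not zero. At
zero interest, every strategy is defeated, even though this market has no
uncertainty.

\begin{remark}
The proof of Theorem~\ref{th-positive} also works for $N=0$, where
$\Gamma$ is the whole space. So in the market without stocks the basic
strategy $\hat h_t(\hat W_t)$ is survival. Unlike the strategy
$\hat h_t(W_t)$ of \citet{Zhitlukhin21}, it does not need to observe the total
wealth. It also guarantees absolute wealth of the order of $\hat W_t$ against
all opponents.
\end{remark}

\subsection{Asymptotic form of basic survival strategies}
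The vector $w$ in Theorem~\ref{th-criterion} is arbitrary. Hence survival
strategies are not asymptotically unique, and they do not determine relative
stock prices: if all agents use $\Sw$, then $p_t$ is proportional to $w$,
whatever the dividends are. The next theorem shows that the other limiting
properties of the weights in \eqref{strategy} are forced.

\begin{theorem}
\label{th-form}
Let $(\lambda_t,h_t)$ be a basic survival strategy. Then a.s.\ the limit
$\lambda_\infty=\lim_{t\to\infty}\lambda_t$ exists, and
$\lambda_\infty^n>0$ for $n=1,\ldots,N$. Moreover,
$\{\lambda_\infty^0>0\}=\Gamma$ up to a null set.
\end{theorem}

Since $p_t^n/W_t\ge\lambda_t^nr_t^1$, the presence of a basic survival
strategy implies $\liminf_tp_t^n/W_t>0$ for each stock, even if
$D^n\equiv0$.

The theorem also rules out investing according to fundamental values. The
natural analogue of the second formula in \eqref{equilibrium} for stocks is
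the weight $\lambda_t^n=\E_t\sum_{s>t}D_s^n/W_s^*$, where $W^*$ is a positive
process (say, an equilibrium wealth) for which the series is integrable. This
weight is a non-negative supermartingale whose expectation tends to zero. So
it converges to zero, and a basic strategy of this form is never survival.

\subsection{Weak survival}
The lower limit in Theorem~\ref{th-negative} cannot be replaced by a limit.

\begin{theorem}
\label{th-weak}
There always exists a weakly survival strategy, and it can be chosen so that
every profile containing it is feasible.
\end{theorem}

\section{Proofs of the main results}
\label{sec-proofs}
From now on we omit the superscript of agent 1 in $k,x,l,v,r,\lambda$.

\subsection{Auxiliary results}
We use two standard facts. First, a non-negative supermartingale is a.s.\
bounded. Second, for events $C_t\in\F_t$, L\'evy's extension of the
Borel--Cantelli lemma \citep[Theorem~12.15]{Williams91} states that
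\begin{equation}
\label{levy}
\{C_t\text{ occurs infinitely often}\}
=\Bigl\{\sum_t\P_t(C_{t+1})=\infty\Bigr\}\quad\text{a.s.}
\end{equation}

\begin{lemma}
\label{lemma-trade}
If $k_t>0$, $x_t>0$, $p_t>0$ and $\lambda_t=(\kappa,w)/(\kappa+|w|)$ with
$\kappa>0$, $w>0$, then
\[
\kappa\ln l_t+\s w{\ln x_{t+1}}\ge\kappa\ln k_t+\s w{\ln x_t}.
\]
\end{lemma}
\begin{proof}
We have
$\lambda_t^0k_t/l_t+\sum_n\lambda_t^nx_t^n/x_{t+1}^n
=(k_t+\s{x_t}{p_t})/v_t=1$.
Take logarithms and apply Jensen's inequality.
\end{proof}

For $0<b\le a$ let $\Phi(a,b)=a-\ln b$. Then
\begin{equation}
\label{phi}
\Phi(a,b)\ge\max\{1,\ a/2,\ -\ln b\}.
\end{equation}
The next lemma compares the market with an equilibrium whose wealth $W$ need
not be equal to $K_t$.

\begin{lemma}
\label{lemma-liquid}
Let $W,W'$ be as in Proposition~\ref{prop-equilibrium}. Suppose an
$\F_t$-measurable amount $u\in(0,K_t]$ is invested in $\hat h_t(W)$, that is,
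$K_t\bar h_t=u\hat h_t(W)+(K_t-u)h'$ with $h'\in H_t$. Put
$u'=uR_{t+1}(\hat h_t(W))$ and $K'=K_{t+1}-|D_{t+1}|$. Then $0<u'\le K'$,
\begin{equation}
\label{aggregate}
K'=K_t\s{\bar\alpha_t}{X_{t+1}}+|Y_{t+1}|,
\end{equation}
and
\[
\E_t\Phi\Bigl(\frac{K'}{W'},\frac{u'}{W'}\Bigr)
\le\Phi\Bigl(\frac{K_t}{W},\frac uW\Bigr).
\]
\end{lemma}
\begin{proof}
Write $(\hat\alpha,\hat\beta)=\hat h_t(W)$. If $\hat\beta^n>0$, then
$q_t^n>0$. On $\{\hat\beta^n=0\}$ we have $Y_{t+1}^n=0$ by
\eqref{equilibrium}. So all payoffs are received by the agents, and summing
\eqref{cash} gives \eqref{aggregate}. Also $u'\le K'$, since
$R_{t+1}(h')\ge0$.

Let $\theta^n=q_t^n/(W\hat\beta^n)$ if $\hat\beta^n>0$, and $\theta^n=1$
otherwise. Then
\[
\frac{u'/W'}{u/W}=\frac{W\s{\hat\alpha}{X_{t+1}}}{W'}
+\sum_n\frac{Y_{t+1}^n}{W'}\cdot\frac1{\theta^n}.
\]
The right-hand side is a convex combination of $1$ and the numbers
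$1/\theta^n$. Hence $u'>0$. By Jensen's inequality, the bound
$-\ln\theta\ge1-\theta$, and \eqref{equilibrium},
\[
\E_t\ln\frac{u'}{W'}-\ln\frac uW
\ge\sum_n\hat\beta^n(1-\theta^n)\ge|\hat\beta|-\frac{|q_t|}W .
\]
On the other hand, \eqref{aggregate} and \eqref{equilibrium} give
\[
\E_t\frac{K'}{W'}\le\frac{K_t\s e{\bar\alpha_t}}W+|\hat\beta|
=\frac{K_t-|q_t|}W+|\hat\beta| .
\]
Subtract the first estimate from the second.
\end{proof}

\subsection{Proofs of Theorems \ref{th-positive} and \ref{th-weak}}

\begin{proof}[Proof of Theorem~\ref{th-positive}]
If $k_t>0$ and $x_t>0$, then Proposition~\ref{prop-feasible} gives unique
positive prices. Then $l_t>0$ and $x_{t+1}>0$, and $k_{t+1}>0$ by
Lemma~\ref{lemma-liquid}. By induction the profile is feasible. We claim that
\[
U_t=\kappa_t\Phi\Bigl(\frac{K_t}{\hat W_t},\frac{k_t}{\hat W_t}\Bigr)
-\s w{\ln x_t}
\]
is a supermartingale. Both of its terms are non-negative.

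Apply Lemma~\ref{lemma-liquid} with $W=\hat W_t$ and $u=l_t$, and let
$V=\Phi(K'/\hat W_{t+1},u'/\hat W_{t+1})$. Since $k_{t+1}\ge u'$ and $V\ge1$,
\[
\kappa_{t+1}\Phi\Bigl(\frac{K_{t+1}}{\hat W_{t+1}},
\frac{k_{t+1}}{\hat W_{t+1}}\Bigr)
\le\kappa_{t+1}\Bigl(V+\frac{|D_{t+1}|}{\hat W_{t+1}}\Bigr)\le\kappa_tV .
\]
As $x_{t+1}$ is $\F_t$-measurable, Lemmas~\ref{lemma-liquid}
and~\ref{lemma-trade} yield
\[
\E_tU_{t+1}\le\kappa_t\Phi\Bigl(\frac{K_t}{\hat W_t},\frac{l_t}{\hat W_t}\Bigr)
-\s w{\ln x_{t+1}}\le U_t .
\]
Thus $U$ is a.s.\ bounded, and $x_*:=\inf_{t,n}x_t^n>0$.

On $\Gamma$ we have $\inf_t\kappa_t>0$. By \eqref{phi}, $K_t/\hat W_t$ is then
bounded above and $k_t/\hat W_t$ is bounded away from zero. So
$\inf_tk_t/K_t>0$, and $\inf_tr_t>0$ by \eqref{average}. The statement about
absolute wealth follows from
$k_t\le v_t\le W_t\le K_t/(\lambda_t^0r_t)$.

It remains to consider $\Gamma^c\setminus B^{\bar h}$. By \eqref{aggregate},
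$K_t\le\max(K_0,1)Z_t^{\bar h}$, and by \eqref{cash}, $k_t\ge x_*|D_t|$. Hence
$\liminf_tk_t/K_t>0$ on this event. Since each $r_t$ is positive,
\eqref{average} again gives $\inf_tr_t>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-weak}]
Fix $w>0$. The agent uses $h_t=\hat h_t(K_t)$ and
$\lambda_t=(\kappa_t,w)/(\kappa_t+|w|)$, with a new sequence $\kappa_t>0$. Let
\[
c_t=\frac{k_t}{K_t},\qquad
c_{t+1}^-=\frac{l_tR_{t+1}(h_t)}{K_{t+1}-|D_{t+1}|}
\]
be the agent's shares of cash after and before the dividends are paid. Put
$\kappa_0=1$. If $c_{t+1}\ge c_{t+1}^-$, put $\kappa_{t+1}=\kappa_t$.
Otherwise call $t+1$ a \emph{reset time} and put
$\kappa_{t+1}=2^{-t-1}/(1-\ln c_{t+1})$. Feasibility follows as above.

Apply Lemma~\ref{lemma-liquid} with $W=K_t$ and $u=l_t$. Since
$\ln(a/b)\le\Phi(a,b)-1$, it gives $\E_t\ln(1/c_{t+1}^-)\le\ln(K_t/l_t)$. In
both cases of the definition of $\kappa_{t+1}$,
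\[
\kappa_{t+1}\ln(1/c_{t+1})\le\kappa_t\ln(1/c_{t+1}^-)+2^{-t-1}.
\]
Together with Lemma~\ref{lemma-trade}, this shows that
$\kappa_t\ln(1/c_t)-\s w{\ln x_t}+2^{-t}$ is a non-negative supermartingale.
Hence it is bounded and $x_*=\inf_{t,n}x_t^n>0$.

If there are finitely many reset times, then $\kappa_t$ is eventually
constant, so $\inf_tc_t>0$ and $\inf_tr_t>0$. At a reset time, $c_t$ is a
weighted average of $c_t^-$ and $\s{x_t}{D_t}/|D_t|$, and $c_t<c_t^-$. Hence
$c_t\ge x_*$, and $r_t\ge x_*$ by \eqref{average}. So infinitely many reset
times also imply $\limsup_tr_t>0$.
\end{proof}

\subsection{Control of the prices by an opponent}
\label{sec-opponent}
Fix a strategy of agent 1 and a policy $h^\circ=(\alpha^\circ,\beta^\circ)$.
Agents $2,\ldots,M$ will take identical actions. They then behave as one
agent with their combined holdings, whom we call agent 2. We construct this
agent's actions recursively as $\F_t$-measurable random variables, so they
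form a basic strategy. At step $t$ the action $(\lambda_t,h_t^1)$ of agent 1
is an $\F_t$-measurable variable determined by the previous steps, and the
construction may use it.

Choose $\vartheta\in(0,1)$ with $\vartheta^2>\max\{k_0/K_0,x_0^1,\ldots,x_0^N\}$.
Agent 2 will arrange that the total liquid investment consists of three
funds:
\begin{equation}
\label{funds}
K_t=(1+2^{-t})u_t+g_t+L_t,\qquad
K_t\bar h_t=(1+2^{-t})u_t\hat h_t(\hat W_t)+g_th_t^\circ+L_th_t^1 .
\end{equation}
Agent 1 will own a part of the third fund, and agent 2 everything else. The
funds start from $u_0=(1-\vartheta)K_0/2$, $g_0=0$, $L_0=\vartheta K_0$ and
evolve by
\begin{align*}
u_{t+1}&=u_tR_{t+1}(\hat h_t(\hat W_t)),\\
g_{t+1}&=g_tR_{t+1}(h_t^\circ)+(1-\vartheta)|D_{t+1}|,\\
L_{t+1}&=L_tR_{t+1}(h_t^1)+J_{t+1},\qquad
J_{t+1}=\vartheta|D_{t+1}|+2^{-t-1}u_{t+1}.
\end{align*}
Since $R_{t+1}$ is linear, \eqref{funds} at time $t$ implies the first
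equality in \eqref{funds} at time $t+1$. By Lemma~\ref{lemma-liquid},
$u_t>0$, and hence $J_t>0$ and $L_t>0$. Put
\[
d_t=J_t/L_t,\qquad\delta_t=J_t/K_t,\qquad\text{so that}\quad
0<\delta_t\le d_t\le1 .
\]
The second equality in \eqref{funds} fixes $q_t$. Therefore \emph{the random
variable $\delta_{t+1}$ is determined before the stock trade at time $t$ is
chosen}, and its conditional distribution may be used in that choice.

\begin{lemma}
\label{lemma-delta}
If \eqref{funds} holds for all $t$, then $\{\sum_t\delta_t<\infty\}=\Gamma$
a.s., and $\liminf_t\delta_t=0$ a.s.\ on $B^{h^\circ}$.
\end{lemma}
\begin{proof}
We have $\vartheta|D_t|/K_t\le\delta_t\le|D_t|/K_t+2^{-t}$, so $\delta_t$ may
be replaced by $|D_t|/K_t$ in both claims. Let
\[
U_t=\Phi\Bigl(\frac{K_t}{\hat W_t},\frac{u_t}{\hat W_t}\Bigr),\qquad
V_t=U_t-\frac{|D_t|}{\hat W_t}.
\]
By Lemma~\ref{lemma-liquid}, $\E_tV_{t+1}\le U_t$. So
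$U_t\prod_{s=1}^t(V_s/U_s)$ is a positive supermartingale, and $U$ is bounded
on the event $\{\sum_t|D_t|/(\hat W_tV_t)<\infty\}$. By \eqref{phi},
$V_t\ge1$ and $\hat W_tV_t\ge(K_t-|D_t|)/2$. Hence this event contains both
$\Gamma$ and $\{\sum_t|D_t|/K_t<\infty\}$. Where $U$ is bounded, \eqref{phi}
shows that $K_t/\hat W_t$ is bounded away from zero and infinity. So these
two events coincide.

For the second claim, take an outcome for which $K_t\le C|D_t|$ for all
$t\ge\tau$, with some $C$ and $\tau\ge1$. Then $g_\tau>0$, and
$|Y_t|\le C|D_t|$ for $t\ge\tau$ by \eqref{aggregate}. For such $t$,
\[
Z_{t+1}^{h^\circ}\le Z_t^{h^\circ}\s{\alpha_t^\circ}{X_{t+1}}+(C+1)|D_{t+1}|,
\qquad
g_{t+1}\ge g_t\s{\alpha_t^\circ}{X_{t+1}}+(1-\vartheta)|D_{t+1}| .
\]
By induction, $Z_t^{h^\circ}\le C'g_t\le C'C|D_t|$ for $t\ge\tau$, where
$C'=\max\{Z_\tau^{h^\circ}/g_\tau,\,(C+1)/(1-\vartheta)\}$. So the outcome is
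not in $B^{h^\circ}$.
\end{proof}

Call an $\F_t$-measurable vector $z=(z^0,\ldots,z^N)\in(0,1]^{N+1}$ a
\emph{cap} at time $t$ if
\[
k_t<z^0L_t,\qquad x_t^n<\vartheta z^n\quad(n=1,\ldots,N).
\]
The vector $\vartheta e$ is a cap at time 0. A cap remains a cap if its
coordinates are increased within $(0,1]$. By \eqref{average},
$r_t\le\max_iz^i$. The next lemma describes how agent 2 can change a cap.

\begin{lemma}
\label{lemma-move}
Let $z$ be a cap at time $t$. Let $y\in(0,1]^{N+1}$ and $\mu\in[0,1)$ be
$\F_t$-measurable and satisfy
\begin{equation}
\label{move}
\sum_{i=0}^N\lambda_t^i\frac{z^i}{y^i}\le1-\mu .
\end{equation}
Then agent 2 has an $\F_t$-measurable action under which \eqref{prices} has a
unique solution, $p_t>0$, relation \eqref{funds} holds, and
\begin{equation}
\label{strike}
\mu r_t\le\min\{z^0L_t/K_t,\ z^1,\ldots,z^N\}.
\end{equation}
After this action, the vector
\begin{equation}
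\label{new-cap}
\Bigl((1-d_{t+1})y^0+d_{t+1}\max_{n\ge1}y^n,\ y^1,\ldots,y^N\Bigr)
\end{equation}
is a cap at time $t+1$.
\end{lemma}
\begin{proof}
Introduce the vectors
\[
f=(k_t,x_t),\quad\bar f=(K_t,e),\quad
b=(z^0L_t,\vartheta z^1,\ldots,\vartheta z^N),\quad
b'=(y^0L_t,\vartheta y^1,\ldots,\vartheta y^N).
\]
Let $j$ be the first index minimizing $b^i/\bar f^i$, and put
\[
\pi^i=\frac{\lambda_t^i}{(b')^i}+\frac{\mu\I(i=j)}{b^i}+\zeta .
\]
For $\zeta=0$, \eqref{move} gives $\s\pi b\le1$. Since $f<b$, this implies
$\s\pi f<1$. Take the largest $\zeta\in\{1,\frac12,\frac14,\ldots\}$ for which
still $\s\pi f<1$.

Consider the prices $p^n=\pi^n/\pi^0>0$. At these prices agent 1 has the
wealth $v_t=\s\pi f/\pi^0<1/\pi^0$, so that
\begin{equation}
\label{after-trade}
l_t\le\frac{\lambda_t^0}{\pi^0}<y^0L_t,\qquad
x_{t+1}^n\le\frac{\lambda_t^n}{\pi^n}<\vartheta y^n .
\end{equation}
Also $r_t=\s\pi f/\s\pi{\bar f}\le1/(\pi^j\bar f^j)$ and
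$\pi^j\ge\mu/b^j$, which gives \eqref{strike}.

It remains to make $p$ the market clearing prices. The wealth of agent 2 at
these prices is $v^{(2)}=K_t+|p|-v_t>0$. Let this agent use the weights
\[
\frac{K_t-l_t}{v^{(2)}}\ \text{ for the liquid assets},\qquad
\frac{p^n(1-x_{t+1}^n)}{v^{(2)}}\ \text{ for stock }n .
\]
They are positive by \eqref{after-trade}, and their sum is 1. Let the liquid
portfolio of agent 2 be
\[
\frac{(1+2^{-t})u_t\hat h_t(\hat W_t)+g_th_t^\circ+(L_t-l_t)h_t^1}{K_t-l_t},
\]
which belongs to $H_t$ by convexity. Then $p$ solves \eqref{prices}, and
\eqref{funds} holds. The solution is unique by
Proposition~\ref{prop-feasible}, because agent 2 holds a positive amount of
each stock.

Finally, let $y^*=\max_{n\ge1}y^n$. By \eqref{cash} and \eqref{after-trade},
\[
k_{t+1}\le y^0L_tR_{t+1}(h_t^1)+\vartheta y^*|D_{t+1}|
<y^0(L_{t+1}-J_{t+1})+y^*J_{t+1}.
\]
So \eqref{new-cap} is a cap.
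\end{proof}

We refer to this action as the \emph{move from $z$ to $y$ with margin $\mu$}.
The margin is zero unless stated otherwise. Any sequence of moves produces a
feasible profile. The move from $z$ to $z$ is always possible. If $z^0$ is the
largest coordinate of $z$, then after this move $z$ is still a cap, by
\eqref{new-cap}.

For the rest of the paper, fix numbers $\vartheta<a_1<a_2<\ldots$ with a
limit $a<1$.

\subsection{Proofs of Theorems \ref{th-negative} and \ref{th-criterion}}
The following lemma, with $h^\circ=h$, implies Theorem~\ref{th-negative}. Its
second case is needed for Theorem~\ref{th-form}.

\begin{lemma}
\label{lemma-attack}
There is a sequence of moves under which $\liminf_tr_t=0$ a.s.\ on
$B^{h^\circ}$ and a.s.\ on $\Gamma^c\cap\{\liminf_t\lambda_t^0>0\}$.
\end{lemma}
\begin{proof}
Write $\epsilon_t=\lambda_t^0$. We use caps of the form
$(c_t,y_t,\ldots,y_t)$, starting with $c_0=y_0=\vartheta$. By
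Lemma~\ref{lemma-move}, a move from $(c_t,y_t)$ to
$(c',y')\in(0,1]^2$ with margin $\mu$ is possible if
\begin{equation}
\label{move-2}
\epsilon_t\frac{c_t}{c'}+(1-\epsilon_t)\frac{y_t}{y'}\le1-\mu .
\end{equation}
It leads to
\begin{equation}
\label{dilution}
y_{t+1}=y',\qquad c_{t+1}=(1-d_{t+1})c'+d_{t+1}y'.
\end{equation}

\emph{The moves.} Agent 2 plays in stages $j=1,2,\ldots$, keeping $y_t<a_j$
throughout stage $j$. In this stage put
\[
\mu_j=1-\frac{a_j}{a_{j+1}},\qquad
\eta=\frac{\vartheta\mu_j}{2j},\qquad\sigma=\eta(1-a),
\]
and note that $2\eta<a_j$ and $a<1-\sigma$. Put also
\[
\rho_t=\P_t(\delta_{t+1}\le\eta),\qquad s_t=1-y_t/a_j\in(0,1).
\]
At time $t$, agent 2 applies the first of the following rules whose condition
holds.
\begin{enumerate}[leftmargin=*,itemsep=0.25em,topsep=0.25em]
\item \emph{Strike.} If $c_t<a_j$ and $c_tL_t/K_t\le2\eta$, move to
$(c_t,y_t)/(1-\mu_j)$ with margin $\mu_j$. Stage $j+1$ begins at time $t+1$.
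\item \emph{Wait.} If $y_t\le\eta$ or $c_t>1-\sigma$, move to $(c_t,y_t)$.
\item \emph{Sell.} If $\epsilon_t\le\eta\rho_ts_t/2$, move to $c'=\eta$,
$y'=y_t/(1-\rho_ts_t/2)$.
\item \emph{Buy.} Otherwise, move to $c'=1$, $y'=y_t(1-\sigma\epsilon_t)$.
\end{enumerate}

We check that these moves are possible. Rules 1 and 2 satisfy \eqref{move-2}
with equality, and after a strike $c',y'<a_{j+1}$. For rule 3, the two terms
in \eqref{move-2} are at most $\rho_ts_t/2$ and $1-\rho_ts_t/2$. Moreover,
\begin{equation}
\label{slack}
s_{t+1}=\frac{s_t(1-\rho_t/2)}{1-\rho_ts_t/2}\ge s_t(1-\rho_t/2)>0,
\end{equation}
so $y'<a_j$. For rule 4 we have $c_t\le1-\sigma$. Hence
$(1-\epsilon_tc_t)(1-\sigma\epsilon_t)\ge1-\epsilon_t$, which is equivalent to
\eqref{move-2}.

By \eqref{strike}, $r_t\le2\eta/\mu_j\le1/j$ at the strike that ends stage
$j$. So it is enough to show that a.s.\ on the two events of the lemma every
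stage ends. On both events $\sum_td_t\ge\sum_t\delta_t=\infty$, by
Lemma~\ref{lemma-delta}. Fix $j$ and consider an outcome in one of these
events for which stage $j$ begins and never ends. All times below belong to
this stage. Call a time \emph{active} if rule 3 or 4 is applied.

\emph{Step 1: $y_t>\eta$ at all times, and there are infinitely many active
times.} Suppose agent 2 waits forever from some time on. Then $y_t$ equals a
constant $y$, and $c_t\to y$ by \eqref{dilution}, since $\sum_td_t=\infty$. If
$y\le\eta$, rule 1 eventually applies. If $y>\eta$, rule 2 eventually ceases
to apply, because $y<1-\sigma$. Both are contradictions. Since $y_t\le\eta$
would make agent 2 wait forever, the claim follows.

\emph{Step 2: the sales have a finite total cost.} Suppose agent 2 sells at
time $t$ and $\delta_{t+1}\le\eta$. Then \eqref{dilution} gives
$c_{t+1}<a_j$ and
\[
c_{t+1}L_{t+1}\le\eta L_{t+1}+J_{t+1}\le2\eta K_{t+1},
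\]
so a strike follows. Hence this never happens in our endless stage. Apply
\eqref{levy} to the events
$\{t\text{ is a selling time of stage }j,\ \delta_{t+1}\le\eta\}$. Outside a
null set we obtain
\begin{equation}
\label{sell-sum}
\sum_{t\text{ selling}}\rho_t<\infty .
\end{equation}
Waiting and buying do not decrease $s_t$. So \eqref{slack} and
\eqref{sell-sum} imply $s_*:=\inf_ts_t>0$. Also, all the sales together
multiply $y_t$ by at most $\prod_{t\text{ selling}}(1-\rho_t/2)^{-1}<\infty$.

\emph{Step 3: $\sum_{t\text{ buying}}\epsilon_t=\infty$.} Suppose first that
$\liminf_t\epsilon_t>0$. At selling times $\epsilon_t\le\rho_t$, so by
\eqref{sell-sum} there are only finitely many of them. By Step 1 there are
infinitely many buying times, and the claim follows.

Now suppose the outcome is in $B^{h^\circ}$, so that $\liminf_t\delta_t=0$ by
Lemma~\ref{lemma-delta}. If $\delta_t>\eta$, then \eqref{dilution} gives
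$c_t\le1-d_t(1-a)<1-\sigma$, so $t$ is active. Given an active time, let $t'$
be the first later time with $\delta_{t'}\le\eta$. Then $t'-1$ is active.
Hence there are infinitely many active times $t$ with $\delta_{t+1}\le\eta$.
By Step 2 they are all buying times. Applying \eqref{levy} to the events
$\{t\text{ is a buying time of stage }j,\ \delta_{t+1}\le\eta\}$, we find that
$\sum_{t\text{ buying}}\rho_t=\infty$ outside a null set. At buying times
$\epsilon_t>\eta\rho_ts_*/2$, and the claim follows.

Each purchase multiplies $y_t$ by $1-\sigma\epsilon_t$. So Steps 2 and 3 imply
$y_t\to0$, which contradicts Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-criterion}]
The implication (c)$\Rightarrow$(b) follows from Theorem~\ref{th-positive},
because $\bar h$ is a policy. The implication (b)$\Rightarrow$(a) is trivial,
and (a)$\Rightarrow$(c) follows from Theorem~\ref{th-negative}.
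\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-iid}]
Let $\alpha^*$ maximize $\E\ln\s\alpha{X_1}$ over the simplex, and put
\[
G=\s{\alpha^*}{X_{t+1}}\big/\s{\hat\alpha_t(\hat W_t)}{X_{t+1}} .
\]
By \eqref{equilibrium}, $\E_tG\le1$. By the first-order condition for
$\alpha^*$, $\E_t(1/G)\le1$. Since $G+1/G\ge2$ with equality only at 1, we get
$G=1$. So $\ln(|D_t|/\hat W_t)$ is a random walk with the mean increment
$\E\ln\xi_1-\E\ln\s{\alpha^*}{X_1}$. If this mean is negative, then
$\P(\Gamma)=1$ and condition (c) of Theorem~\ref{th-criterion} holds.
Otherwise the upper limit of the walk is non-negative, and $\P(\Gamma)=0$.

In the latter case consider $Q_t=Z_t^h/|D_t|$, which satisfies
$Q_{t+1}=1+Q_t\s{\alpha_t}{X_{t+1}}/\xi_{t+1}$. If $X_1^n\le c\,\xi_1$ for all
$n$ with $c<1$, then $Q$ is bounded for every policy, and (c) holds. If there
is no such $c$, then for some $n$ we have $\P(X_1^n>c\,\xi_1)>0$ for all
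$c<1$. Let $h$ invest only in asset $n$. For every $c<1$ and $i\ge1$, runs of
$i$ consecutive times with $X_t^n>c\,\xi_t$ occur infinitely often. At the end
of such a run $Q_t\ge1+c+\ldots+c^{i-1}$. Hence $\limsup_tQ_t=\infty$ and
$\P(B^h)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-form}}
Since the strategy is basic, the sequence $\lambda_t$ is the same against all
opponents. We use the construction of Section~\ref{sec-opponent}, with any
$h^\circ$, and a different sequence of moves for each claim.

\medskip
\noindent\emph{Convergence.} Fix $n\ge1$ and rational numbers
$0<b_1<b_2<1$. For $\nu>0$ put
\[
\varphi=\frac1{1-\nu b_1},\qquad\psi=\frac1{1+\nu(1-b_1)},\qquad
\gamma=b_2\psi+(1-b_2)\varphi .
\]
At $\nu=0$ we have $\gamma=1$ and $d\gamma/d\nu=b_1-b_2<0$. Choose $\nu$ so
small that $\gamma<1$ and $1<\varphi\le1/\vartheta$.

Starting from a cap $ye$ with $y\le\vartheta$, agent 2 keeps it until
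$\lambda_t^n\le b_1$. Then agent 2 moves to the vector with $n$-th coordinate
$y\psi$ and all other coordinates $y\varphi$. This is possible because
\[
\frac{\lambda_t^n}\psi+\frac{1-\lambda_t^n}\varphi
=1+\nu(\lambda_t^n-b_1)\le1 .
\]
The zeroth coordinate of the new cap is the largest one, so this cap can be
kept until $\lambda_t^n\ge b_2$. At that time
$\lambda_t^n\psi+(1-\lambda_t^n)\varphi\le\gamma$, so agent 2 can move to
$\gamma ye$. The cycle is then repeated.

If $\lambda_t^n$ crosses $[b_1,b_2]$ infinitely often, the caps tend to zero,
and so does $r_t$. For a survival strategy this event must have probability
zero. Hence $\lambda_t^1,\ldots,\lambda_t^N$ converge a.s., and so does
$\lambda_t^0$.

\medskip
\noindent\emph{Positivity of the limits.} Fix $i\in\{0,\ldots,N\}$. Put
$\tilde\delta_t=\delta_t$ if $i=0$, and $\tilde\delta_t=0$ otherwise. Define
$\mu_j\in(0,1)$ by $(1-\mu_j)^2=a_j/a_{j+1}$, and let
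$\eta_j=\vartheta\mu_j/(2j)$. Stage $j\ge1$ begins with the cap $a_je$. Agent
2 keeps it until the first time $t=\tau_j$ at which
\[
\lambda_t^i\le\eta_j\mu_j,\qquad
\P_t(\tilde\delta_{t+1}\le\eta_j)\ge\tfrac12 .
\]
Then agent 2 moves to the vector with $i$-th coordinate $\eta_j$ and all other
coordinates $a_j/(1-\mu_j)$. The sum in \eqref{move} is at most
$\mu_j+(1-\mu_j)=1$, so this is possible.

All coordinates of the resulting cap \eqref{new-cap} are at most
$a_j/(1-\mu_j)$. Hence at time $\tau_j+1$ agent 2 can move to $a_{j+1}e$ with
margin $\mu_j$, which ends the stage. By \eqref{strike} and \eqref{new-cap},
\[
\mu_jr_{\tau_j+1}\le\eta_j+\tilde\delta_{\tau_j+1}.
\]

Consider the event $\{\lambda_\infty^i=0,\ \tilde\delta_t\to0\}$. On it,
\eqref{levy} gives $\P_t(\tilde\delta_{t+1}>\eta_j)\to0$ as $t\to\infty$ for
each $j$. So all $\tau_j$ are finite. By \eqref{levy} again,
$\tilde\delta_{\tau_j+1}\le\eta_j$ for infinitely many $j$, and for these $j$
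we have $r_{\tau_j+1}\le1/j$. Hence this event has probability zero. For
$i\ge1$ this means that $\lambda_\infty^i>0$ a.s. For $i=0$ it means that
$\lambda_\infty^0>0$ a.s.\ on $\Gamma$, because $\delta_t\to0$ on $\Gamma$ by
Lemma~\ref{lemma-delta}.

\medskip
\noindent\emph{The liquid weight outside $\Gamma$.} By
Lemma~\ref{lemma-attack}, the event $\Gamma^c\cap\{\lambda_\infty^0>0\}$ has
probability zero. \qed

\small
\setlength{\bibsep}{0.2em plus 0.3em}
\begin{thebibliography}{99}

\bibitem[Algoet and Cover(1988)]{AlgoetCover88}
Algoet, P.~H. and Cover, T.~M. (1988). Asymptotic optimality and asymptotic
equipartition properties of log-optimum investment. \emph{The Annals of
Probability}, 16(2):876--898.

\bibitem[Amir et~al.(2011)]{Amir11}
Amir, R., Evstigneev, I.~V., Hens, T., and Xu, L. (2011). Evolutionary finance
and dynamic games. \emph{Mathematics and Financial Economics}, 5(3):161--184.

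\bibitem[Amir et~al.(2013)]{Amir13}
Amir, R., Evstigneev, I.~V., and Schenk-Hopp\'e, K.~R. (2013). Asset market
games of survival: a synthesis of evolutionary and dynamic games.
\emph{Annals of Finance}, 9(2):121--144.

\bibitem[Blume and Easley(1992)]{Blume92}
Blume, L. and Easley, D. (1992). Evolution and market behavior.
\emph{Journal of Economic Theory}, 58(1):9--40.

\bibitem[Breiman(1961)]{Breiman61}
Breiman, L. (1961). Optimal gambling systems for favorable games. In
\emph{Proceedings of the 4th Berkeley Symposium on Mathematical Statistics and
Probability}, volume~1.

\bibitem[Drokin and Zhitlukhin(2020)]{Drokin20}
Drokin, Y. and Zhitlukhin, M. (2020). Relative growth optimal strategies in an
asset market game. \emph{Annals of Finance}, 16:529--546.

\bibitem[Evstigneev et~al.(2006)]{Evstigneev06}
Evstigneev, I.~V., Hens, T., and Schenk-Hopp\'e, K.~R. (2006). Evolutionary
stable stock markets. \emph{Economic Theory}, 27:449--468.

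\bibitem[Evstigneev et~al.(2020)]{Evstigneev20}
Evstigneev, I.~V., Hens, T., Potapova, V., and Schenk-Hopp\'e, K.~R. (2020).
Behavioral equilibrium and evolutionary dynamics in asset markets.
\emph{Journal of Mathematical Economics}, 91:121--135.

\bibitem[Hirano and Toda(2025)]{Hirano25}
Hirano, T. and Toda, A.~A. (2025). Bubble necessity theorem. \emph{Journal of
Political Economy}, 133(1):111--145.

\bibitem[Kelly(1956)]{Kelly56}
Kelly, Jr., J.~L. (1956). A new interpretation of information rate.
\emph{Bell System Technical Journal}, 35(4):917--926.

\bibitem[Robbins and Siegmund(1971)]{Robbins71}
Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative
almost supermartingales and some applications. In \emph{Optimizing Methods in
Statistics}, pages 233--257. Academic Press.

\bibitem[Tirole(1985)]{Tirole85}
Tirole, J. (1985). Asset bubbles and overlapping generations.
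\emph{Econometrica}, 53(6):1499--1528.

\bibitem[Williams(1991)]{Williams91}
Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University
Press.

\bibitem[Zhitlukhin(2021)]{Zhitlukhin21}
Zhitlukhin, M. (2021). Capital growth and survival strategies in a market with
endogenous prices. arXiv:2101.09777, version of January 2021.

\bibitem[Zhitlukhin(2022)]{Zhitlukhin22}
Zhitlukhin, M. (2022). Optimal growth strategies for a representative agent in
a continuous-time asset market. arXiv:2211.05316.

\end{thebibliography}

\end{document}
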